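# Extending pricing rules when risks can be resold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk function extends the pricing rule of an incomplete or imperfect market to every pay-off, and repeating the extension at the same date changes nothing. This paper repeats it at all later dates, so that the seller may pass risks on to future traders who use the same law invariant risk function. Information is Brownian and pay-offs belong to $L^p$, $1<p<\infty$. Only expectiles leave all prices unchanged in all markets. The new rule is increasing and arbitrage free whenever it is finite. For the Conditional Value at Risk with tail probability $\mu_0$, and without hedging, the price process of any pay-off $g$ is the unique continuous solution, with supremum norm in $L^p$, of
$$\mu_0\,b_t+(1-\mu_0)\,\mathbb E_t\Big(\min_{t\le s\le T}b_s\Big)=\mathbb E_t(g).$$
A similar equation covers dynamic hedging with continuous gains and no transaction costs, under a strict compatibility assumption. Necessary and sufficient optimality conditions are given for general imperfect markets. The law invariant coherent risk measures that generate this same rule in all markets are exactly those between the Dual Power Transform and the Conditional Value at Risk. The method also solves the Proportional Hazard Transform when it is finite on $L^p$.

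*Keywords:* Incomplete and imperfect market; Pricing rule; Conditional Value at Risk; Sequential consistency; Backward equation

## 1. Introduction

Risk functions offer a way to quote pay-offs that cannot be replicated. The seller chooses a hedge and charges its cost plus the capital required by the remaining risk. The resulting prices are closely related to the good deal bounds of Cochrane and Saá-Requejo (2000) and Jaschke and Küchler (2001).

Balbás et al. (2010) developed this construction for general risk functions and imperfect markets. Their Theorem 9 shows that a second extension brings no further reduction of the bid/ask spread, and their examples show that the spread may remain large. All their traders quote at the initial date. A real seller can also wait, observe, and transfer part of the risk later. The question studied here is what the pricing rule becomes once these future quotes are part of the market.

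The question is linked to a known difficulty. The Conditional Value at Risk (*CVaR*) is not time consistent (Artzner et al., 2007), and law invariance leaves very few time consistent risk measures (Kupper and Schachermayer, 2009). One remedy is to restrict the pricing measures locally in time (Klöppel and Schweizer, 2007), or to rescale and compose one-period risk measures (Stadje, 2010). Another is to keep a single evaluation date and enlarge the state space (Miller and Yang, 2017; Backhoff-Veraguas and Tangpi, 2020).

The closest earlier work is that of Roorda and Schumacher (2007). They introduced, in discrete time, a sequentially consistent version of the *CVaR*, whose densities satisfy the *CVaR* bound conditionally at every date. Roorda (2010) gave an algorithm for path independent pay-offs on a binomial tree. Resale leads to the continuous time version of this set of densities. We are not aware of an earlier solution of the corresponding pricing problem in continuous time.

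The present paper gives such a solution for a Brownian filtration and every pay-off in $L^p$, $1<p<\infty$, with no Markov assumption. The price solves one backward equation that involves its own future minimum. Conditional expectations of future extrema appear in the representation theorems of Bank and El Karoui (2004) and El Karoui and Meziou (2008). There the process to be represented is given, whereas here it depends on the unknown price.

Section 2 fixes the setting. Section 3 deals with general law invariant risk functions and obtains the dual problem. Section 4 identifies all those that behave like the *CVaR* under resale, along with a companion class containing the Proportional Hazard Transform. Section 5 contains the main result, Theorem 11, which proves that the price is the unique solution of the backward equation. It allows dynamic hedging with continuous gains under a strict compatibility assumption. Section 6 gives optimality conditions for any imperfect market. Section 7 provides closed formulas and a convergent recursion, and Section 8 concludes.

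## 2. Preliminaries and notations

Let $(\mathcal F_t)_{0\le t\le T}$ be the augmented filtration of a Brownian motion $W=(W^1,\dots,W^d)$ on $(\Omega,\mathcal F_T,\mu)$. All martingales are then continuous, and every stopping time $\tau>0$ is the limit of an increasing sequence of stopping times $\tau_n<\tau$ (Revuz and Yor, 1999). Stopping times take values in $[0,T]$, except that a hitting time equals $\infty$ if the level is never reached.

We write $\mathbb E_\tau$ and $\mu_\tau$ for expectation and probability conditional on $\mathcal F_\tau$. For a process $X$, we denote by $X^\tau$ the stopped process and put $X^*=\sup_t|X_t|$. Fix conjugate numbers $p,q\in(1,\infty)$, and let $\mathcal S^p$ be the space of continuous adapted processes with $X^*\in L^p$. All prices are discounted.

As in Balbás et al. (2010), a market is a convex cone $Y\subset L^p$ containing the constants, with a sub-additive and positively homogeneous pricing rule $\pi:Y\to\mathbb R$ such that $\pi(c)=c$ for constants. A risk function has the form
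$$\rho(y)=\max\{-\mathbb E(yz);\ z\in\Delta_\rho\},$$
where $\Delta_\rho\subset\{z\in L^q;\ \mathbb E(z)=1\}$ is convex and weakly compact. It is coherent if $\Delta_\rho\subset L^q_+$. The Stochastic Discount Factors form the set
$$D_f=\{z\in\Delta_\rho;\ \mathbb E(yz)\le\pi(y)\ \text{for all }y\in Y\},$$
and the static extension of $\pi$ is
$$\pi_\rho(g)=\inf_{y\in Y}\{\pi(y)+\rho(y-g)\}=\max_{z\in D_f}\mathbb E(zg).$$
A maximum over the empty set is $-\infty$. Given $z$, we always write $Z_t=\mathbb E_t(z)$.

Throughout the paper $\rho$ is law invariant. Two known results will be used.

**(a)** If $z\in\Delta_\rho$ and $z'$ is dominated by $z$ in the convex order, then $z'\in\Delta_\rho$ (Dana, 2005; Bellini et al., 2021). Domination means that $\mathbb E(z')=\mathbb E(z)$ and $\mathbb E(z'-c)^+\le\mathbb E(z-c)^+$ for all $c$. Thus $\Delta_\rho$ is stable under conditional expectations, and conditioning a pay-off does not increase its risk. We call a law *admissible* if it is the law of an element of $\Delta_\rho$.

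**(b)** Let $F(w,z)$ be convex in $w$ on a convex set, and affine and weakly continuous in $z$ on a convex weakly compact set. Then $\inf_w\max_zF=\max_z\inf_wF$ (Fan, 1953).

Finally, $\rho_\tau(y)$ denotes $\rho$ evaluated at the conditional law of $y$ given $\mathcal F_\tau$. If $C_\rho=\max_{z\in\Delta_\rho}\|z\|_q$, then $|\rho_\tau(y)|^p\le C_\rho^p\,\mathbb E_\tau|y|^p$, so $\rho_\tau(y)\in L^p$.

## 3. Resale of risks: primal and dual problems

A trader who arrives at $\tau$ sells any $x\in L^p$ for the capital $\rho_\tau(-x)$ that the sale requires. Finitely many purchases from such traders generate the convex cone
$$K=\Big\{\sum_{i=1}^n\big(x_i-\rho_{\tau_i}(-x_i)\big);\ n\in\mathbb N,\ x_i\in L^p,\ \tau_i\text{ stopping times}\Big\}.$$
The ask price of $g\in L^p$ with resale is therefore
$$\Pi_\rho(g)=\inf\{\pi(y)+\rho(y+k-g);\ y\in Y,\ k\in K\}.\tag{1}$$
This is an inf-convolution, in the spirit of Barrieu and El Karoui (2005), among traders of different dates. Clearly $\Pi_\rho\le\pi_\rho$. Put
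$$H_\rho=\{z\in\Delta_\rho;\ \mathbb E(zk)\le0\ \text{for all }k\in K\},$$
which is convex and weakly compact.

**Theorem 1.**

(A) *$\Pi_\rho(g)=\max\{\mathbb E(zg);\ z\in D_f\cap H_\rho\}$ for every $g\in L^p$.*

(B) *Let $z\in L^q$ have mean one. Then $z\in H_\rho$ if and only if $z>0$ and, for every $\tau$, the conditional law of $z/Z_\tau$ given $\mathcal F_\tau$ is almost surely admissible.*

(C) *If $D_f\cap H_\rho\ne\emptyset$, then $\Pi_\rho$ is increasing, and $\Pi_\rho(g)\ge-\Pi_\rho(-g)>0$ whenever $g\ge0$, $g\neq0$. This does not require $\rho$ to be coherent.*

**Proof.** (A) Apply (b) to $\pi(y)+\mathbb E(z(g-y-k))$. The infimum over $(y,k)$ equals $\mathbb E(zg)$ if $z\in D_f\cap H_\rho$, and $-\infty$ otherwise.

(B) Replacing $x$ by $x1_A$, $A\in\mathcal F_\tau$, shows that $z\in H_\rho$ is equivalent to
$$\mathbb E_\tau(zx)\le Z_\tau\,\rho_\tau(-x)\qquad\text{for all }\tau\text{ and }x\in L^p.\tag{2}$$
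The stated conditions imply (2), because almost every conditional joint law of $(z/Z_\tau,x)$ can be realized on $\Omega$ with its first component in $\Delta_\rho$.

Conversely, assume (2). The case $\Delta_\rho=\{1\}$ is trivial. Otherwise some $x$ has $\rho(x)+\rho(-x)>0$, and for $t<T$ we may take $x$ independent of $\mathcal F_t$. Adding (2) for $x$ and $-x$ gives $Z_t\ge0$. Hence $z\ge0$.

Now apply (2) to $x=f(z)$, with $f$ in a countable uniformly dense family of continuous functions with compact support. Fix $\omega$ outside the exceptional null sets, and let $\zeta$ have the conditional law of $z$ at $\omega$. By density, $\mathbb E(\zeta f(\zeta))\le\mathbb E(\zeta)\rho(-f(\zeta))$ whenever $f(\zeta)\in L^p$. Taking $f(\zeta)=\mathbb E(x|\zeta)$ and using (a), we get $\mathbb E(\zeta x)\le\mathbb E(\zeta)\rho(-x)$ for all $x\in L^p$. Thus the conditional law of $z/Z_\tau$ is admissible on $\{Z_\tau>0\}$.

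Hölder's inequality then gives $\mu_\tau(z>0)\ge C_\rho^{-p}$ on $\{Z_\tau>0\}$. Use this at $\tau_n=\inf\{t;\ Z_t=1/n\}\wedge T$. On $\{z=0\}$ these times increase to the first zero of $Z$, where the continuous martingale $\mu_t(z>0)$ vanishes. Hence $\{z=0\}$ is null.

(C) follows from (A) and the strict positivity in (B). □

The last step of (B) is a classical consequence of reverse Hölder inequalities (see Kazamaki, 1994). Statement (C) applies, for instance, to the Standard Deviation principle, which is not monotone.

Next we show that resale matters for all risk functions except the expectiles. These are the risk functions with
$$\Delta_\rho=\{z>0;\ \mathbb E(z)=1,\ \operatorname{ess\,sup}z\le\kappa\operatorname{ess\,inf}z\}\tag{3}$$
for some $\kappa\in[1,\infty)$. The result is a counterpart of the characterizations in Wasserman (1992) and Weber (2006).

**Theorem 2.** *The equality $\Pi_\rho=\pi_\rho$ holds for every market if and only if $\rho$ satisfies (3).*

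**Proof.** By Theorem 1A, and by considering $Y=\mathbb R$, the property is equivalent to $H_\rho=\Delta_\rho$. Theorem 1B shows that (3) implies this equality.

Suppose that $H_\rho=\Delta_\rho$. Let $\kappa$ be the supremum of $\operatorname{ess\,sup}z/\operatorname{ess\,inf}z$ over $\Delta_\rho$. We may assume $\kappa>1$. Given $1<\kappa'<\kappa$, take $z\in\Delta_\rho$ and $a>0$ such that $\{z\ge\kappa'a\}$ and $\{z\le a\}$ are non-null. Let $\nu$ be the mixture, with weights $\theta$ and $1-\theta$, of the laws of $z$ given these two events.

The law of $z$ dominates a positive multiple of $\nu$. So some variable distributed as $z$ has conditional law $\nu$ on a non-null event of $\mathcal F_{T/2}$. By Theorem 1B, $\nu$ is admissible once rescaled to mean one. Condition on the two events and mix with the constant $1$. Since $\theta$ is arbitrary, $\Delta_\rho$ contains the normalization of $1+(\kappa'-1)1_A$ for every event $A$.

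Any variable $x$ with values in $[1,\kappa']$ is an average of such variables:
$$x=\int_0^1\big(1+(\kappa'-1)1_{\{x>1+(\kappa'-1)s\}}\big)\,ds.$$
Hence $\Delta_\rho$ contains every density with ratio below $\kappa$. Boundedness in $L^q$ gives $\kappa<\infty$, and closedness gives (3). □

## 4. Using the Conditional Value at Risk and the power distortions

Fix $\beta>0$, $\beta\ne1$, and put
$$\lambda=\beta-1.$$
Inequalities will often be multiplied by $\lambda$, so that one formula covers both $\beta>1$ and $\beta<1$. Let $U$ be uniform on $(0,1)$. We write $\rho\in\mathcal R_\beta$ if
$$\beta U^\lambda\in\Delta_\rho\qquad\text{and}\qquad\lambda z\le\lambda\beta\ \text{ for every }z\in\Delta_\rho.\tag{4}$$

The smallest member of $\mathcal R_\beta$ is the distortion risk measure (Wang, 1996) generated by
$$h_\beta(u)=1-(1-u)^\beta\quad(\beta>1),\qquad h_\beta(u)=u^\beta\quad(\beta<1).$$
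For $\beta>1$ this is the Dual Power Transform. The coherent members of $\mathcal R_\beta$ are then the risk measures between it and $CVaR_{\mu_0}$ with $\mu_0=1/\beta$, whose densities are those satisfying $0\le z\le1/\mu_0$.

For $\beta<1$ it is the Proportional Hazard Transform. In this case (4) forces $p>1/\beta$, that is,
$$|\lambda|\,q<1.\tag{5}$$

Consider the sets
$$H=\{z>0;\ \mathbb E(z)=1,\ \lambda z\le\lambda\beta Z_t\text{ for all }t\},\qquad H_\tau=\{z\in H;\ Z_\tau=1\}.$$
If $z\in H$ then $z/Z_\tau\in H_\tau$. For $z\in H$ define the processes $m$, $J$ and $\Lambda$ by
$$\lambda m_t=\min_{s\le t}\lambda Z_s,\qquad J_t=\frac1\lambda\Big(\beta-\frac{Z_t}{m_t}\Big),\qquad\Lambda_t=-\frac{\log m_t}{\lambda}.\tag{6}$$

The next lemma uses the calculus of Azéma–Yor martingales, as in Nikeghbali and Yor (2006) and Carraro et al. (2012). Its part (B) is a martingale analogue of the rearrangement bound for $A_1$ weights of Bojarski et al. (1992).

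**Lemma 3.**

(A) *If $z\in H$, then $0\le J\le1$, $\Lambda$ is non-decreasing and grows only on $\{J=1\}=\{Z=m\}$, and $J+\Lambda$ is a martingale. Moreover $\mu(\Lambda_T\ge a)\le e^{-a}$ for $a\ge0$, with equality if $J_T=0$ almost surely.*

(B) *If $z\in H_\tau$, its conditional law given $\mathcal F_\tau$ is almost surely dominated by the law of $\beta U^\lambda$ in the convex order.*

(C) *Some element of $H$ is distributed as $\beta U^\lambda$.*

**Proof.** (A) The definitions give $\lambda m_t\le\lambda Z_t\le\lambda\beta m_t$, so $0\le J\le1$. The process $\lambda m$ is non-increasing and moves only when $Z=m$, which gives the properties of $\Lambda$. Itô's formula yields
$$d(J+\Lambda)=-\frac{dZ}{\lambda m},\qquad d(Je^\Lambda)=e^\Lambda\,d(J+\Lambda).$$
Stop $Je^\Lambda$ when $\Lambda$ reaches $a$. This gives a bounded martingale, whence
$$1=e^a\mu(\Lambda_T\ge a)+\mathbb E\big(J_Te^{\Lambda_T}1_{\{\Lambda_T<a\}}\big).$$
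The tail statements follow. The local martingale $J+\Lambda$ is dominated by $1+\Lambda_T$, so it is a martingale.

(B) For rational $c$ put $\varphi(x)=(x-c)^+$, $\psi(a)=\varphi(\beta e^{-\lambda a})$ and $\Psi(a)=\int_a^\infty\psi(u)e^{a-u}du$. Then $\Psi'=\Psi-\psi$. The non-negative process $F=J\Psi(\Lambda)+(1-J)\psi(\Lambda)$ therefore satisfies
$$dF=(\Psi-\psi)(\Lambda)\,d(J+\Lambda),$$
and is a supermartingale. Jensen's inequality gives $\Psi(\Lambda)\ge\varphi(m)$, and so
$$F_T\ge J_T\varphi(m_T)+(1-J_T)\varphi(\beta m_T)\ge\varphi(z).$$
Thus $\mathbb E_\tau\varphi(z)\le F_\tau=\Psi(0)=\mathbb E\varphi(\beta U^\lambda)$. Both laws have mean one.

(C) Let $N$ be $1+\int_0^t(T-s)^{-1}dW^1_s$ stopped at zero, which it reaches before $T$. Let $\bar N$ be its running maximum. By optional stopping, $1/\bar N_T$ is uniform. The positive process $Z=\bar N^{-\lambda}(\beta-\lambda N/\bar N)$ satisfies $Z_0=1$ and $dZ=-\lambda\bar N^{-\beta}dN$. Its final value $\beta\bar N_T^{-\lambda}$ has the required law and mean one, so $Z$ is a martingale. Finally, $\lambda Z_t\ge\lambda\bar N_t^{-\lambda}\ge\lambda Z_T/\beta$. □

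**Theorem 4.** *$H_\rho=H$ if and only if $\rho\in\mathcal R_\beta$. In particular, all members of $\mathcal R_\beta$ generate the same rule $\Pi_\rho$ in every market.*

**Proof.** Let $\rho\in\mathcal R_\beta$. Theorem 1B and the second condition in (4) give $H_\rho\subset H$. Theorem 1B, Lemma 3B and (a) give $H\subset H_\rho$.

Conversely, let $H_\rho=H$. Lemma 3C gives $\beta U^\lambda\in\Delta_\rho$. Suppose that the second condition in (4) fails. Then there are $z\in\Delta_\rho$ and $\kappa_0>0$ with $\lambda\kappa_0>\lambda\beta$ and $\theta_0=\mu(\lambda z\ge\lambda\kappa_0)\in(0,1)$.

Take $\kappa$ strictly between $\beta$ and $\kappa_0$. For an event $A$ of probability $\theta\in(0,1)$, put
$$z_A=\frac{1+(\kappa-1)1_A}{1+(\kappa-1)\theta},\qquad w=\mathbb E(z_A1_A)=\frac{\kappa\theta}{1+(\kappa-1)\theta}.$$
The set $I(\theta)=\{\mathbb E(z'1_A);\ z'\in\Delta_\rho\}$ is an interval that contains $\theta$ and depends only on $\theta$. By (a), $z_A\in\Delta_\rho$ as soon as $w\in I(\theta)$.

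The number $w$ lies between $\theta$ and $\kappa_0\theta$. If $\theta\le\theta_0$, choosing $A\subset\{\lambda z\ge\lambda\kappa_0\}$ shows that $w\in I(\theta)$.

If $\theta>\theta_0$, we use that $\beta U^\lambda\in\Delta_\rho$ implies $1-(1-\theta)^\beta\in I(\theta)$. The number $w$ lies between $\theta$ and this value provided that
$$\lambda(\kappa-1)\le\lambda\,\frac{(1-\theta)^{-\lambda}-1}{\theta}.$$
Since $\lambda(1-\theta)^{-\lambda}$ is strictly convex, the right side increases strictly from the limit $\lambda^2$ at $\theta=0$. The inequality therefore holds for all $\theta>\theta_0$ if $\kappa$ is close enough to $\beta$.

For such $\kappa$ every $z_A$ belongs to $\Delta_\rho$. Their normalized conditional laws are of the same type or constant, so every $z_A$ belongs to $H_\rho$. But $\lambda z_A>\lambda\beta$ on $A$ when $\theta$ is small, which contradicts $H_\rho=H$. □

From now on $\rho\in\mathcal R_\beta$. In particular, $H$ and $H_\tau$ are convex and weakly compact in $L^q$. Fix $r$ with $\max(1,1/\beta)<r<p$. Lemma 3B and Hölder's inequality give a constant $C$ such that
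$$|\mathbb E_\tau(zg)|/Z_\tau\le C\,(\mathbb E_\tau|g|^r)^{1/r},\qquad z\in H,\ g\in L^p.\tag{7}$$
By Doob's inequality, the process on the right belongs to $\mathcal S^p$.

For $z\in H_\tau$ and an adapted càdlàg process $X$ with $X^*\in L^p$, define the average
$$\mathcal A_\tau(X)=\mathbb E_\tau\Big(\int_\tau^TX\,d\Lambda+J_TX_T\Big).$$
The following lemma is the link between prices and future minima.

**Lemma 5.** *Let $z$ and $X$ be as above, and put $\underline X_t=\inf_{\tau\le s\le t}X_s$.*

(A) *One has*
$$\mathcal A_\tau(X)-\mathbb E_\tau(\underline X_T)=\mathbb E_\tau\Big(\int_\tau^T(X-\underline X)\,d\Lambda+\int_\tau^T(1-J)\,|d\underline X|+J_T(X_T-\underline X_T)\Big)\ge0.\tag{8}$$

(B) *If $X\in\mathcal S^p$ and $ZX$ is a submartingale on $[\tau,T]$, then $\mathcal A_\tau(\lambda X)\le\beta\,\mathbb E_\tau(X_T)-X_\tau$. Equality holds if $ZX$ is a martingale.*

**Proof.** (A) Since $J$ is continuous and $J_\tau=1$,
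$$J_T\underline X_T+\int_\tau^T\underline X\,d\Lambda=X_\tau-\int_\tau^TJ\,|d\underline X|+\int_\tau^T\underline X_{-}\,d(J+\Lambda).$$
The same identity at earlier times bounds the last integral by a multiple of $X^*(1+\Lambda_T)\in L^1$, so that integral is a martingale. Take conditional expectations and use $X_\tau=\underline X_T+\int_\tau^T|d\underline X|$.

(B) Since $1/m=e^{\lambda\Lambda}$ and $Z/m=\beta-\lambda J$,
$$d\big((\beta-\lambda J)X\big)-\lambda X\,d\Lambda=\frac{d(ZX)}{m}.$$
Hence $(\beta-\lambda J)X-\int_\tau^\cdot\lambda X\,d\Lambda$ is a local submartingale, or a local martingale, starting at $X_\tau$. It is dominated as in (A), and the result follows by taking conditional expectations. □

We shall also need two ways of pasting elements of $H$.

**Lemma 6.** *Let $\tau\le\sigma$, $A\in\mathcal F_\sigma$ and $z'\in H_\sigma$.*

(A) *If $c=\mathbb E_\tau(1_A+\beta1_{A^c})$, then $(z'1_A+\beta1_{A^c})/c\in H_\tau$.*

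(B) *If $z\in H_\tau$ and $A\subset\{Z_\sigma=m_\sigma\}$, then $Z_\sigma z'1_A+z1_{A^c}\in H_\tau$.*

**Proof.** Denote the new density by $\tilde z$. In both cases $\tilde Z_\tau=1$, and the inequality defining $H$ is clear for $t\ge\sigma$. Let $\tau\le t\le\sigma$.

In (A), $\lambda c\tilde Z_t=\lambda\,\mathbb E_t(1_A+\beta1_{A^c})\ge\lambda$, while $\lambda c\tilde z\le\lambda\beta$.

In (B), $\tilde Z_t=Z_t$. On $A$ we have $\lambda\tilde z\le\lambda\beta m_\sigma\le\lambda\beta Z_t$, and on $A^c$ nothing has changed. □

## 5. Pricing rules: the backward equation

In this section the market is generated by a convex cone $\mathcal G\subset\mathcal S^p$ of gains processes, with $0\in\mathcal G$ and $G_0=0$ for all $G\in\mathcal G$. Strategies can be stopped and started:
$$G^\sigma\in\mathcal G\quad\text{and}\quad1_A(G-G^\sigma)\in\mathcal G\qquad\text{for all }G\in\mathcal G,\ \sigma,\ A\in\mathcal F_\sigma.$$
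An example is the set of integrals $\int\xi\,dS\in\mathcal S^p$, where $S$ is a continuous semimartingale and the portfolio $\xi$ takes values in a given convex cone. We put $Y=\{c+G_T;\ c\in\mathbb R,\ G\in\mathcal G\}$, and $\pi(y)$ is the infimum of the possible values of $c$.

**Assumption 1.** There exist $z^\circ>0$ with mean one, and $\beta^\circ$ strictly between $1$ and $\beta$, such that $\lambda z^\circ\le\lambda\beta^\circ Z^\circ_t$ for all $t$ and $\mathbb E(z^\circ G_T)\le0$ for all $G\in\mathcal G$.

**Remark 1.** Assumption 1 is a Slater condition and is in force throughout this section. It holds with $z^\circ=1$ whenever the gains are supermartingales, and so for $\mathcal G=\{0\}$ and for risk neutral markets. It fails in the Black and Scholes model with a non-zero risk premium. There $D_f$ is already empty for $\rho\in\mathcal R_\beta$, so even the static price is $-\infty$.

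Put $\mathcal G_\tau=\{G\in\mathcal G;\ G^\tau=0\}$ and
$$D_\tau=\{z\in H_\tau;\ \mathbb E(zG_T)\le0\text{ for all }G\in\mathcal G_\tau\}.$$
If $z\in D_\tau$, the stability of $\mathcal G$ makes $ZG$ a supermartingale on $[\tau,T]$ for every $G\in\mathcal G$. Hence $z/Z_\sigma\in D_\sigma$ for $\sigma\ge\tau$. In particular $z^\circ/Z^\circ_\tau\in D_\tau$.

Fix $g\in L^p$. Its price at $\tau$ is
$$B(\tau)=\operatorname*{ess\,sup}_{z\in D_\tau}\mathbb E_\tau(zg).\tag{9}$$
By Theorems 1 and 4, $B(0)=\Pi_\rho(g)$. The set $D_\tau$ is weakly compact and stable under pasting along events of $\mathcal F_\tau$. Therefore any maximizer of $\mathbb E(zg)$ over $D_\tau$ attains (9), and we call it *optimal at $\tau$*.

For $G\in\mathcal G_\tau$ write
$$\Gamma_\tau(X,G)=\mathbb E_\tau\Big(\beta(g-G_T)-\inf_{\tau\le s\le T}\lambda(X_s-G_s)\Big).$$
We shall prove that the price is characterized by
$$X_\tau=\operatorname*{ess\,inf}_{G\in\mathcal G_\tau}\Gamma_\tau(X,G)\qquad\text{for every stopping time }\tau.\tag{10}$$
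At $\tau=T$ this forces $X_T=g$. When $\mathcal G=\{0\}$ we write $b$ instead of $B$, and (10) becomes
$$b_\tau+\mathbb E_\tau\Big(\min_{\tau\le s\le T}\lambda b_s\Big)=\beta\,\mathbb E_\tau(g).\tag{11}$$
For $b\in\mathcal S^p$ it is enough to check (11) at deterministic dates, by approximating $\tau$ from above. Four lemmas prepare the proof.

**Lemma 7.** *Suppose that an adapted càdlàg process $B$ satisfies $B_\tau=B(\tau)$ for all $\tau$. Let $z$ be optimal at $\tau$, and put $V_t=\mathbb E_t(zg)/Z_t$. Then $\int_\tau^T|B-V|\,d\Lambda=0$, and $B_\tau\le\Gamma_\tau(B,G)$ for all $G\in\mathcal G_\tau$.*

**Proof.** For $a\ge0$ let
$$\tau_a=\inf\{t;\ \Lambda_t>a\}\wedge T.\tag{12}$$
Then $\tau_a\ge\tau$ and $V_{\tau_a}\le B_{\tau_a}$. On $A=\{V_{\tau_a}<B_{\tau_a}\}$ we have $\tau_a<T$, and so $Z_{\tau_a}=m_{\tau_a}$. Use Lemma 6B to paste, on $A$, a density optimal at $\tau_a$. The result $\tilde z$ belongs to $D_\tau$, since
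$$\mathbb E(\tilde zG_T)=\mathbb E(zG_{\tau_a})+\mathbb E\big(\tilde z(G_T-G_{\tau_a})\big)\le0,\qquad G\in\mathcal G_\tau.$$
If $A$ were not null, we would have $\mathbb E(\tilde zg)>\mathbb E(zg)$. Hence
$$\int_\tau^T|B-V|\,d\Lambda=\int_0^{\Lambda_T}|B_{\tau_a}-V_{\tau_a}|\,da=0.$$

By (7), $B^*$ and $V^*$ are in $L^p$. The process $Z(V-G)$ is a submartingale and $B_T=V_T=g$, so Lemma 5 gives
$$\mathbb E_\tau\Big(\inf_{s\ge\tau}\lambda(B_s-G_s)\Big)\le\mathcal A_\tau(\lambda(B-G))=\mathcal A_\tau(\lambda(V-G))\le\beta\,\mathbb E_\tau(g-G_T)-B_\tau.\qquad\square$$

**Lemma 8.** *If $\mathcal G=\{0\}$, there exists $b\in\mathcal S^p$ with $b_\tau=b(\tau)$ for all $\tau$, and it solves (11).*

**Proof.** *A càdlàg version.* If $\tau\le\sigma$ then $H_\sigma\subset H_\tau$, so $\mathbb E_\tau b(\sigma)\le b(\tau)$. If $\tau_n\downarrow\tau$ and $z$ is optimal at $\tau$, then $b(\tau_n)\ge\mathbb E_{\tau_n}(zg)/Z_{\tau_n}$, and the right side tends to $b(\tau)$ in $L^1$ by (7). Hence $\mathbb Eb(\tau_n)\to\mathbb Eb(\tau)$.

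The supermartingale $b(t)$ therefore has a càdlàg version $b$, and $b^*\in L^p$ by (7). For finitely valued $\tau$, pasting along the events $\{\tau=t\}$ gives $b_\tau=b(\tau)$. For general $\tau$, approximation from above gives $b_\tau\le b(\tau)$ with equal means, and so equality.

*The equation.* Lemma 6A, with $z'$ optimal at $\sigma$, yields
$$\mathbb E_\tau\big((b_\sigma-b_\tau)1_A+\beta(g-b_\tau)1_{A^c}\big)\le0,\qquad\tau\le\sigma,\ A\in\mathcal F_\sigma.\tag{13}$$
In terms of $I_t=\beta\,\mathbb E_t(g)-b_t$, this reads
$$I_\tau\le\mathbb E_\tau\big(I_\sigma1_A+\lambda b_\tau1_{A^c}\big).\tag{14}$$
Fix $\delta>0$, and put $\sigma_0=\tau$ and $\sigma_{j+1}=\inf\{t\ge\sigma_j;\ \lambda b_t\le\lambda b_{\sigma_j}-\delta\}$. The paths of $b$ are bounded, so $\sigma_j=\infty$ eventually. Apply (14) successively between $\sigma_j\wedge T$ and $\sigma_{j+1}\wedge T$, with $A=\{\sigma_{j+1}\le T\}$. Dominated convergence gives
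$$I_\tau\le\mathbb E_\tau\Big(\sum_j\lambda b_{\sigma_j}1_{\{\sigma_j\le T<\sigma_{j+1}\}}\Big)\le\delta+\mathbb E_\tau\Big(\inf_{s\ge\tau}\lambda b_s\Big).$$
Thus $b_\tau\ge\Gamma_\tau(b,0)$. Lemma 7 gives the opposite inequality.

*Continuity.* Let $\tau>0$ and $L=\inf_{s\ge\tau}\lambda b_s$. Take $\tau_n\uparrow\tau$ with $\tau_n<\tau$. Pass to the limit in the equation at $\tau_n$, using the continuity of martingales, and subtract the equation at $\tau$. This gives
$$b_{\tau-}-b_\tau=\mathbb E_\tau\big((L-\lambda b_{\tau-})^+\big).$$
Since $L\le\lambda b_\tau$, the variable $v=b_{\tau-}-b_\tau$ satisfies $0\le v\le(-\lambda v)^+$. As $-\lambda<1$, we get $v=0$. The jumps of $b$ are exhausted by stopping times, so $b$ is continuous. □

Return to a general $\mathcal G$, and let $b^G$ denote the process of Lemma 8 for the pay-off $g-G_T$.

**Lemma 9.** *There exists $B\in\mathcal S^p$ with $B_\tau=B(\tau)$ for all $\tau$. Moreover,*
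$$B-G\le b^G\ \text{ for all }G\in\mathcal G,\qquad\inf_{G\in\mathcal G_\tau}\mathbb E(b^G_\tau-B_\tau)=0.\tag{15}$$

**Proof.** For $z\in D_\tau$ and $G\in\mathcal G$,
$$\mathbb E_\tau(zg)-G_\tau\le\mathbb E_\tau(z(g-G_T))\le b^G_\tau.$$
So $B(\tau)\le b_\tau^G+G_\tau$. Result (b), applied on $\mathcal G_\tau\times H_\tau$, gives $\inf_{G\in\mathcal G_\tau}\mathbb E(b^G_\tau)=\mathbb EB(\tau)$.

The space $\mathcal S^p$ is separable. Take a dense sequence $(G^n)$ in $\mathcal G$, and define $B=\inf_n(b^{G^n}+G^n)$. This process is progressively measurable, with upper semi-continuous paths. By (7), $G\mapsto b^G_\tau$ is continuous into $L^p$, so $B_\tau=B(\tau)$. For each $z\in D_\tau$ we have, almost surely,
$$B_t\ge\mathbb E_t(zg)/Z_t\qquad\text{for all }t\in[\tau,T],\tag{16}$$
because each continuous process $b^{G^n}+G^n$ dominates the right side. Taking $z=z^\circ$ shows that $B^*\in L^p$. It remains to prove that $B$ is continuous.

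With $z$ optimal at $\tau$, (16) and upper semi-continuity show that $B$ is right continuous at $\tau$.

For left continuity let $\tau>0$ and $\eta\in(0,1)$, and put
$$z'=(1-\eta)z+\eta z^\circ/Z^\circ_\tau\in D_\tau,\qquad\beta'=(1-\eta)\beta+\eta\beta^\circ.$$
Then $\lambda z'\le\lambda\beta'<\lambda\beta$. Take $\tau_n\uparrow\tau$ with $\tau_n<\tau$. The events
$$A_n=\{\lambda\beta'Z^\circ_\tau\le\lambda\beta Z^\circ_t\text{ for all }t\in[\tau_n,\tau]\}\in\mathcal F_\tau$$
increase to $\Omega$. Consider
$$z_n=\big(Z^\circ_\tau z'1_{A_n}+z^\circ1_{A_n^c}\big)/Z^\circ_{\tau_n}.$$
Its martingale equals $Z^\circ/Z^\circ_{\tau_n}$ on $[\tau_n,\tau]$, so $z_n\in H_{\tau_n}$ by the choice of $A_n$. Splitting gains at $\tau$, as in Lemma 7, shows that $z_n\in D_{\tau_n}$. Now (16) gives, on $A_n$,
$$\liminf_{t\uparrow\tau}B_t\ge(1-\eta)B_\tau+\eta\,\mathbb E_\tau(z^\circ g)/Z^\circ_\tau.$$
Letting $n\to\infty$ and $\eta\to0$, we conclude that $B$ is almost surely continuous at each stopping time.

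Finally, fix $\varepsilon>0$, and put $\sigma_0=0$ and $\sigma_{j+1}=\inf\{t>\sigma_j;\ |B_t-B_{\sigma_j}|>\varepsilon\}\wedge T$. Continuity at these times gives $|B_{\sigma_{j+1}}-B_{\sigma_j}|\ge\varepsilon$ on $\{\sigma_{j+1}<T\}$. Continuity at their limit then forces $\sigma_j=T$ eventually. Hence the oscillation of $B$ at every point is at most $2\varepsilon$, and $\varepsilon$ is arbitrary. □

The last lemma treats a contract that covers the seller unless the hedged price first falls by $\delta$. Its cost will be close to $\delta$, which is the amount released by that fall.

**Lemma 10.** *Let $\beta>1$, and let $X$ be either $B$ or a solution of (10) in $\mathcal S^p$. Given $\tau$ and $\delta,\varepsilon>0$, there exist $G\in\mathcal G_\tau$ and an $\mathcal F_\tau$-measurable $e\ge0$, with $\mathbb E(e)\le\varepsilon$, such that*
$$\beta\,\mathbb E_\tau\big((g-G_T-X_\tau+\delta)1_{\{\sigma=\infty\}}\big)\le\delta+\lambda\delta\,\mu_\tau(\sigma=\infty)+e,\tag{17}$$
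*where $\sigma=\inf\{t\ge\tau;\ X_t-G_t=X_\tau-\delta\}$.*

**Proof.** For $G\in\mathcal G_\tau$ put $R=b^G$ in the first case and $R=X-G$ in the second. In both cases $R\ge X-G$. For stopping times $\upsilon\ge\tau$ let
$$d_\upsilon=\mathbb E_\upsilon\Big(\beta(g-G_T)-\lambda\min_{s\ge\upsilon}R_s\Big)-R_\upsilon.$$
In the first case $d_\upsilon=0$ by Lemma 8. In the second, $d_\upsilon=\Gamma_\upsilon(X,G-G^\upsilon)-X_\upsilon\ge0$.

We can choose $G$ so that $e=d_\tau+\beta(R_\tau-X_\tau)\ge0$ has mean at most $\varepsilon$. In the first case this is (15). In the second it follows from (10), since pasting along events of $\mathcal F_\tau$ makes the family $\Gamma_\tau(X,G)$ directed downwards.

Put $\ell=X_\tau-\delta$, $L=\min_{s\ge\tau}R_s$ and $\xi=\beta(g-G_T-\ell)-\lambda(L-\ell)$. Then $\mathbb E_\tau(\xi)=d_\tau+R_\tau-\ell$. On $\{\sigma\le T\}$ we have $\mathbb E_\sigma(\xi)\ge d_\sigma+R_\sigma-\ell\ge0$. Hence
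$$\mathbb E_\tau(\xi1_{\{\sigma=\infty\}})\le d_\tau+R_\tau-\ell.$$
Since $L\le R_\tau$, the left side of (17) is at most $d_\tau+(R_\tau-\ell)\big(1+\lambda\mu_\tau(\sigma=\infty)\big)$. Substituting $R_\tau-\ell=\delta+(R_\tau-X_\tau)$ gives (17). □

**Theorem 11.** *Let $\rho\in\mathcal R_\beta$ and $g\in L^p$, and let $\mathcal G$ satisfy Assumption 1. Then (10) has exactly one solution in $\mathcal S^p$. This solution is the price process $B$, and $\Pi_\rho(g)=B_0$.*

*In particular, for $CVaR_{\mu_0}$ with $0<\mu_0<1$, the price is the unique solution in $\mathcal S^p$ of*
$$\mu_0B_\tau=\operatorname*{ess\,inf}_{G\in\mathcal G_\tau}\mathbb E_\tau\Big(g-G_T-(1-\mu_0)\min_{\tau\le s\le T}(B_s-G_s)\Big)\qquad\text{for all }\tau.$$

**Proof.** By Lemmas 7 and 9, $B\in\mathcal S^p$ and $B_\tau\le\Gamma_\tau(B,G)$ for all $G\in\mathcal G_\tau$. We must prove the opposite inequality in (10), and uniqueness.

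*Case $\beta<1$.* Here $\Gamma_\tau$ is increasing in $X$. Lemma 8 and (15) give $\Gamma_\tau(B,G)\le b^G_\tau$, so $B$ solves (10) by (15). If $X$ is another solution, then $|X_t-B_t|\le|\lambda|\,\mathbb E_t\big((X-B)^*\big)$. Doob's inequality gives
$$\|(X-B)^*\|_p\le|\lambda|q\,\|(X-B)^*\|_p,$$
and $X=B$ by (5).

*Case $\beta>1$.* Let $X$ be as in Lemma 10, and fix $\tau$ and $\delta>0$. Put $\sigma_0=\tau$. Given $\sigma_j$, apply Lemma 10 at $\sigma_j\wedge T$ with $\varepsilon=2^{-j-1}\delta$. This produces a gain $G^{[j]}$, an error $e_j$ and a hitting time $\sigma_{j+1}$. Define
$$x_j=\big(g-G^{[j]}_T-X_{\sigma_j}+\delta\big)1_{\{\sigma_j\le T<\sigma_{j+1}\}}\ge0.$$
By (17),
$$\beta\,\mathbb E_{\sigma_j\wedge T}(x_j)\le\delta1_{\{\sigma_j\le T\}}+f_j,\qquad f_j=\lambda\delta\,\mu_{\sigma_j\wedge T}(\sigma_j\le T<\sigma_{j+1})+e_j.\tag{18}$$
The events in the definition of the $f_j$ are disjoint, so $f=\sum_jf_j$ satisfies $\mathbb E(f)\le\beta\delta$.

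Let $G^{(n)}\in\mathcal G_\tau$ be the sum, over $j<n$, of the gains $G^{[j]}$ stopped at $\sigma_{j+1}\wedge T$. Let $\nu_n$ be the number of $j<n$ with $\sigma_j\le T$, and put $r_n=2X^*1_{\{\sigma_n\le T\}}$. For $j\le n$, the process $X-G^{(n)}$ equals $X_\tau-j\delta$ at $\sigma_j$ whenever $\sigma_j\le T$. Therefore
$$g-G^{(n)}_T\le X_\tau-\delta\nu_n+\sum_{j<n}x_j+r_n,\qquad\min_{s\ge\tau}\big(X_s-G^{(n)}_s\big)\ge X_\tau-\delta\nu_n-r_n.\tag{19}$$

Let $z\in D_\tau$ satisfy $z\le\gamma Z_t$ for all $t$, where $\gamma\le\beta$. By (18),
$$\mathbb E_{\sigma_j\wedge T}(zx_j)\le\frac\gamma\beta\,Z_{\sigma_j\wedge T}\big(\delta1_{\{\sigma_j\le T\}}+f_j\big).$$
Combine this with (19), $\mathbb E_\tau(zG_T^{(n)})\le0$ and $z\le\beta$ to obtain
$$\mathbb E_\tau(zg)\le X_\tau-\delta\Big(1-\frac\gamma\beta\Big)\mathbb E_\tau(z\nu_n)+\beta\,\mathbb E_\tau(f+r_n).\tag{20}$$

First take $z=z^\circ/Z^\circ_\tau$ and $\gamma=\beta^\circ$. Then $\mathbb E(z\nu_n)$ is bounded in $n$. Since $z>0$, almost surely $\sigma_n=\infty$ eventually, and so $r_n\to0$ in $L^1$.

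Next take $z$ optimal at $\tau$ and $\gamma=\beta$. Letting $n\to\infty$ and then $\delta\to0$ in (20) gives
$$B_\tau\le X_\tau.\tag{21}$$

On the other hand, (18), (19) and $\beta-\lambda=1$ give
$$\Gamma_\tau(X,G^{(n)})\le X_\tau+\mathbb E_\tau\Big(\beta\sum_{j<n}x_j-\delta\nu_n+2\beta r_n\Big)\le X_\tau+\mathbb E_\tau(f+2\beta r_n).$$
The last term can be made arbitrarily small in $L^1$. With $X=B$, this proves that $B$ solves (10).

If $X$ is any solution, then $X\ge B$ by (21). Since $\Gamma_\tau$ is now decreasing in $X$, equation (10) for $X$ and for $B$ yields $X\le B$. □

**Remark 2.** For $\beta>1$ and $\tau=0$, the proof describes how the seller should act. The seller keeps $B_0$ in cash and buys the knock-out contract $x_0$. Whenever the hedged price falls by $\delta$, the current contract expires and the next one is bought. The price of $x_j$ is at most the left side of (18). By (19), the final shortfall is at most $f+r_n$, whose mean can be made arbitrarily small.

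## 6. Optimal hedging in imperfect markets: optimality conditions

Let $(Y,\pi)$ now be any market in the sense of Section 2. It may include transaction costs and static positions in options, and Assumption 1 is not required. Denote by $b(g)$ the solution of (11) for the pay-off $g$.

**Theorem 12.** *Let $\rho\in\mathcal R_\beta$ and $g\in L^p$.*

(A) *One has*
$$\Pi_\rho(g)=\inf_{y\in Y}\{\pi(y)+b_0(g-y)\}=\max_{z\in D_f\cap H}\mathbb E(zg).\tag{22}$$

(B) *Let $y\in Y$ and $z\in D_f\cap H$. Put $b=b(g-y)$ and $\ell_t=\min_{s\le t}\lambda b_s$, and define $J$ and $\Lambda$ by (6). Then $y$ and $z$ are both optimal in (22) if and only if $\mathbb E(zy)=\pi(y)$ and, almost surely,*
$$\int_0^T(\lambda b-\ell)\,d\Lambda=0,\qquad\int_0^T(1-J)\,d\ell=0,\qquad J_T(\lambda b_T-\ell_T)=0.\tag{23}$$

(C) *In that case, if $\lambda b_T>\ell_T$ almost surely, then $z$ is distributed as $\beta U^\lambda$.*

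**Proof.** (A) follows from Theorems 1 and 4, the equality $b_0(g-y)=\max_{z\in H}\mathbb E(z(g-y))$, and (b).

(B) We have $\mathbb E(zy)\le\pi(y)$ and $\mathbb E(z(g-y))\le b_0$. By (A), joint optimality means that both are equalities. Put $V_t=\mathbb E_t(z(g-y))/Z_t$ and $u=b-V\ge0$, so that $u_T=0$. We must show that $u_0=0$ is equivalent to (23).

By (11) and Lemma 5B,
$$\mathcal A_0(\lambda b)-\mathbb E(\ell_T)=u_0+\lambda\,\mathbb E\int_0^Tu\,d\Lambda.\tag{24}$$
By (8), the left side vanishes exactly when (23) holds. If $u_0=0$, Lemma 7 with $\mathcal G=\{0\}$ shows that the right side vanishes. Conversely, if (23) holds and $\lambda>0$, then (24) gives $u_0=0$.

Suppose that (23) holds and $\lambda<0$. On $\{\tau_a<T\}$, the time $\tau_a$ of (12) belongs to the support of $d\Lambda$, so $Z=m$ and $\lambda b=\ell$ there. Thus (23) persists when everything is restarted at $\tau_a$ with the density $z/Z_{\tau_a}$. The argument for (24) then gives
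$$u_{\tau_a}=|\lambda|\,\mathbb E_{\tau_a}\int_{\tau_a}^Tu\,d\Lambda.$$
Hence $v(a)=\mathbb E(u_{\tau_a})$ satisfies $v(a)=|\lambda|\int_a^\infty v$, so $v(a)=v(0)e^{-|\lambda|a}$. But $u_{\tau_a}=0$ unless $\Lambda_T>a$, so $v(a)\le\|u^*\|_p\,e^{-a/q}$ by Lemma 3A. By (5), $v=0$, and (24) gives $u_0=0$.

(C) The last condition in (23) gives $J_T=0$. Then $z=\beta e^{-\lambda\Lambda_T}$, and $e^{-\Lambda_T}$ is uniform by Lemma 3A. □

**Remark 3.** For the *CVaR*, the first two conditions in (23) say that the discount factor sets new minima only when the price of the residual risk is at its own minimum, and conversely. Statement (C) is the counterpart of the two-valued solutions in Corollary 14 of Balbás et al. (2010). Under its hypothesis, the law of the optimal discount factor depends neither on the pay-off nor on the market.

## 7. Numerical examples and applications

Uniqueness allows us to find prices by verifying (11).

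**Corollary 13.** *Let $\rho\in\mathcal R_\beta$.*

(A) *For every event $A$, $b_t(1_A)=h_\beta(\mu_t(A))$.*

(B) *Let $\beta>1$, and let $\Phi$ be the standard normal distribution function. Then $b_t(W^i_T)=W^i_t+c\sqrt{T-t}$, where $c$ is the unique positive root of*
$$c\,\Phi(c)=(\beta-1)\,\Phi'(c).\tag{25}$$

**Proof.** (A) If $P$ is a continuous martingale ending in $\{0,1\}$, then $\mu_t(\max_{s\ge t}P_s\ge u)=P_t/u$ for $P_t<u\le1$. Integration gives
$$P_t^\beta+\lambda\,\mathbb E_t\Big(\max_{s\ge t}P_s^\beta\Big)=\beta P_t.$$
Equation (11) follows by taking $P_t=\mu_t(A)$ if $\beta<1$, and $P_t=\mu_t(A^c)$ if $\beta>1$.

(B) The root exists and is unique because $c\,\Phi(c)/\Phi'(c)$ increases from $0$ to $\infty$. Let $b$ be the proposed process, $t<T$ and $u<b_t$. The martingale $\mu_s(W^i_T\le u)$ equals $\Phi(c)$ when $b$ reaches $u$ before $T$. Otherwise it almost surely ends at zero. Hence
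$$\mu_t\Big(\min_{s\ge t}b_s\le u\Big)=\mu_t(W^i_T\le u)/\Phi(c).$$
So the future minimum has the conditional law of $W^i_T$ given $W^i_T\le b_t$. Its conditional mean is $W^i_t-\sqrt{T-t}\,\Phi'(c)/\Phi(c)$, and (11) reduces to (25). □

Thus *CVaR* traders who can resell, and who do not hedge, price every digital pay-off by the Dual Power Transform. This special case has an antecedent in gambling theory: the inverse of $h_\beta$ appears in Dubins and Savage (1965) for a casino that takes a cut.

Suppose now that all gains are stochastic integrals with respect to $W^1$, and that $g$ depends only on the other coordinates of $W$. Then hedging does not help, and $\Pi_\rho(g)=b_0(g)$. Indeed, the solution of (11) in the filtration of those coordinates also solves it in the full filtration. A density optimal in the smaller filtration has a martingale orthogonal to $W^1$, and so belongs to $D_0$.

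With $T=1$ and $g=W^2_1$, this is a dynamic version of the Gaussian example in Balbás et al. (2010). The ask prices are as follows, and the bid prices are their negatives.

| $\mu_0=1/\beta$ | Static *CVaR* | Static Dual Power Transform | Either one, with resale |
|---|---|---|---|
| 0.05 | 2.063 | 1.867 | 1.740 |
| 0.025 | 2.338 | 2.161 | 2.029 |
| 0.01 | 2.665 | 2.508 | 2.375 |

### 7.1. Volatility linked pay-offs and a backward recursion

Consider a driftless asset driven by $W^1$ whose volatility is driven by $W^2$. Let $A$ be the event that realized variance exceeds a given level, and suppose that $\mu(A)=\mu_0=0.05$. The static *CVaR* price of $1_A$ is $1$, the whole notional. With resale the price is $1-0.95^{20}\approx0.642$.

For a variance swap hedged with finitely many options, (22) is a finite dimensional convex problem. Each evaluation of its objective requires the solution of (11) for a residual pay-off, and this can be approximated by a scalar recursion.

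Let $\beta>1$, and let $\mathcal T$ be a finite set of dates containing $0$ and $T$. Define $\hat b$ backwards on $\mathcal T$ by
$$\hat b_t+\lambda\,\mathbb E_t\Big(\min_{s\in\mathcal T,\,s\ge t}\hat b_s\Big)=\beta\,\mathbb E_t(g).\tag{26}$$
Given the later values, the left side is continuous in $\hat b_t$ with slope between $1$ and $\beta$. So (26) has a unique solution, which belongs to $L^p$.

**Proposition 14.** *For $\beta>1$, $g\in L^p$ and $b=b(g)$,*
$$0\le b_0-\hat b_0\le\lambda\,\mathbb E\Big(\min_{s\in\mathcal T}b_s-\min_{0\le s\le T}b_s\Big).$$
*Consequently $\hat b_0\to b_0$ as the mesh of $\mathcal T$ tends to zero.*

**Proof.** We show by backward induction that $\hat b\le b$ on $\mathcal T$. Both equal $g$ at $T$. For $t<T$, let $\sigma$ be the first later date of $\mathcal T$ with $\hat b_\sigma\le\hat b_t$, and put $A=\{\sigma\le T\}$. The minimum in (26) is attained at or after $\sigma$ on $A$, and it equals $\hat b_t$ on $A^c$. Using (26) at $t$ and at $\sigma$, we get
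$$\mathbb E_t\big((\hat b_\sigma-\hat b_t)1_A+\beta(g-\hat b_t)1_{A^c}\big)=0.$$
Since $\hat b_\sigma\le b_\sigma$ on $A$, comparison with (13) gives $\hat b_t\le b_t$.

Subtracting (26) from (11) at date zero now yields the upper bound. It tends to zero because $b\in\mathcal S^p$. □

## 8. Conclusions

Extending a pricing rule twice at the same date has no effect, but extending it at later dates does. In a Brownian filtration, expectiles are the only law invariant risk functions whose prices are unaffected in every market. Whenever the rule with resale is finite, it is increasing and arbitrage free, even if the risk function is not coherent.

For the *CVaR*, the Dual Power Transform and every law invariant risk function between them, the new rule is the same. With continuous gains and under Assumption 1, it is the unique solution of a backward equation involving the future minimum of the hedged price. The Proportional Hazard Transform, when finite on $L^p$, leads to the analogous equation with the future maximum. In general imperfect markets, the equation without hedging yields the primal problem and its optimality conditions.

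Two problems are not solved here. We have no comparable equation for the Standard Deviation or for other risk functions outside the classes $\mathcal R_\beta$. Also, the proofs rely on prices reaching levels without overshoot, so they do not cover filtrations with jumps.
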